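# Confidence bounds on free energy differences from stepwise pulling under detailed balance

Claude

*Autonomous unpublished manuscript*

Confidence bounds built on the Jarzynski equality can require a number of pulls that is exponential in the dissipated work. Dividing a pull into stages avoids this cost, but the error bars then rest on equilibration at every stage. We remove that assumption from the guarantee. Consider a Markov system that starts in equilibrium, is driven in sudden steps, and obeys detailed balance without inertia during the pauses between steps. We prove a family of fluctuation inequalities that extends the Jarzynski relation and subtracts observed dissipation from the work of each pull. They give an upper confidence bound that is valid with hidden degrees of freedom, arbitrarily slow relaxation, and unbounded work. Reverse pulls from the final equilibrium give a lower bound. If the pauses do relax the system and the work per step has bounded range, the number of pulls needed for a fixed accuracy is linear in the dissipated work. For a bead in a harmonic trap, we show that this rate is optimal for the readings used, and that any equally general bound based on total work needs exponentially many pulls.

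## I. INTRODUCTION

Single-molecule pulling experiments drive a system away from equilibrium in order to learn an equilibrium quantity. With energies in units of $k_BT$, the Jarzynski equality [1] relates the work $W$ to the free energy difference $\Delta F$:

$$\langle e^{-W}\rangle=e^{-\Delta F}. \tag{1}$$

Rajaganapathy, Hua, and Salapaka [2] asked what finitely many pulls guarantee when no model of the molecule is available. They obtained distribution-free confidence bounds for work with a known range. Bounds of this kind inherit the main difficulty of Eq. (1): the average is dominated by rare trajectories, so the sample size can grow exponentially with dissipation [3,4]. Reverse pulls help [5,6], but the forward and reverse work samples must still overlap [7].

The standard remedy is to stop at intermediate values of the control and add the free energy differences between neighboring stops [8,9]. Micaletto [7] recently proved finite-sample bounds for such multistate estimators. They assume equilibrium draws at every stage. An experimenter who observes one coordinate of a protein cannot verify this assumption. A slow hidden variable invalidates it while leaving Eq. (1) intact.

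Other approaches need more access to the system. In simulations, unbiased estimates of partition functions give bounds without mixing assumptions [10], and cloning trajectories can make those bounds tight [11,12]. The state of a molecule in an experiment cannot be cloned. The virtual escorting of Lee and Jarzynski [13] gives exact identities with reduced dissipation, but uses the potential and the full state. Manikandan and Volpe [14] subtract an inferred entropy production from the mean work and allow partial observation. Their inequality concerns population averages over short time increments, and their uncertainties come from repeated runs.

We seek a bound that is valid without equilibration, as Eq. (1) is, and that has the accuracy of staging when equilibration occurs. For stepwise pulls from equilibrium, with detailed balance during the pauses, we construct a measurable corrected work $W_p$ such that

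$$\langle e^{-pW_p}\rangle\le e^{-p\Delta F},\qquad 0<p<1. \tag{2}$$

The resulting upper confidence bound has three properties.

1. Its coverage requires no knowledge of the molecular potential, the relaxation times, or the range of work (Theorem 1).
2. Under a second-moment condition and with a suitable correction, its mean excess over $\Delta F$ is at most the unobserved dissipation plus a term of order $N^{-1/2}$, where $N$ is the number of pulls (Theorem 2).
3. If the pauses relax the system and the steps have bounded range, the required number of pulls is linear in the dissipated work (Theorem 3).

Theorems 4 and 5 give lower bounds for a trapped bead.

Several ingredients are known. Dissipation bounds the relative entropy between forward and reversed observations [15]. Shiraishi and Saito [16] used the continuation of a relaxation process as its own time reverse, and Alhambra and Woods [17] did so for quantum dynamics. The averaged $p\to0$ form of Eq. (2) follows from that idea. Guessing the direction of time was connected with dissipation in [18,19]. Our contribution is the exponential inequality for whole trajectories, which loses no multiplicative constant from one step to the next, together with its finite-sample consequences.

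Section II describes the experiment. Section III develops the confidence bounds. Section IV treats the trapped bead, and Sec. V discusses the scope of the results.

## II. STEPWISE PULLING

Let $x$ be the full state of the system, including hidden variables, in a standard Borel space with reference measure $dx$. The control takes $n+1$ values, with real-valued energies $H_0,\dots,H_n$. Define

$$\mu_j(dx):=e^{-H_j(x)}dx,\qquad Z_j:=\int d\mu_j\in(0,\infty),\qquad \pi_j:=\mu_j/Z_j.$$

Let $w_j:=H_j-H_{j-1}$ and $\Delta_j:=-\ln(Z_j/Z_{j-1})$, so that $\Delta F=\sum_j\Delta_j$.

Step $j$ switches the energy instantaneously from $H_{j-1}$ to $H_j$. It is followed by a pause, which we divide into $m\ge2$ slices of equal duration. Let $X_t$ be the state after $t$ slices, for $0\le t\le nm$. The work is

$$W=\sum_{j=1}^n w_j\big(X_{(j-1)m}\big).$$

The experimenter records $W$ and the readings $Y_t=y(X_t)$. Here $y$ is any measurable function, such as the position of a bead.

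**Assumption 1.**

(a) The pulls are independent, and each starts from $\pi_0$.

(b) The state is Markovian, and all slices of pause $j$ have the same transition kernel $K_j$.

(c) Detailed balance holds: $\mu_j(dx)K_j(x,dx')=\mu_j(dx')K_j(x',dx)$.

*Note.* Conditions (b) and (c) hold for overdamped Langevin dynamics in a potential and for reversible jump processes. In general they do not cover inertial dynamics. The kernels are unknown and need not be ergodic, and the readings need not be Markovian.

We call $t$ an *interior time* if it is not a multiple of $m$. The slices on both sides of an interior time belong to the same pause. We write $D(P\|Q)$ for relative entropy and $\chi^2(P\|Q):=\int(dP/dQ-1)^2\,dQ$. Throughout,

$$0<p<1,\qquad \theta:=\frac{p}{1-p},\qquad 0<\delta<1,\qquad \Lambda:=\ln(1/\delta)+\delta.$$

## III. CONFIDENCE BOUNDS

### A. Via the direction of time

At an interior time $t$, consider the forward pair $(Y_{t-1},Y_t)$ and the backward pair $(Y_{t+1},Y_t)$. In equilibrium they have the same law. A *classifier* is a measurable function $\sigma_t(y,y')\in[0,1]$, interpreted as a guess of the probability that a pair is the forward one. Define the corrected work

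$$W_p:=W-\sum_{t\ \mathrm{interior}}\left[\ln\frac{\sigma_t(Y_{t-1},Y_t)}{p}+\frac1\theta\ln\frac{1-\sigma_t(Y_{t+1},Y_t)}{1-p}\right]. \tag{3}$$

The uninformative choice $\sigma_t\equiv p$ gives $W_p=W$, and correct guesses reduce $W_p$.

**Theorem 1: Fluctuation inequality.** Under Assumption 1, for every $p\in(0,1)$ and every fixed choice of classifiers,

$$\langle e^{-pW_p}\rangle\le e^{-p\Delta F}.$$

*Proof.* It suffices to treat $0<\sigma_t<1$. The general case follows by replacing $\sigma_t$ with $(1-\epsilon)\sigma_t+\epsilon/2$ and applying Fatou's lemma.

For an interior time $t$ in pause $j$, let

$$u_t(x):=\int K_j(x,dx')\,\sigma_t\big(y(x'),y(x)\big)\in(0,1).$$

This function depends on the hidden state and on the unknown dynamics. We use it in two products over the interior times:

$$A:=e^{-W}\prod_t\frac{\sigma_t(Y_{t-1},Y_t)}{u_t(X_t)},\qquad B:=\prod_t\frac{1-\sigma_t(Y_{t+1},Y_t)}{1-u_t(X_t)}.$$

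Given $X_0,\dots,X_t$, the factor of $B$ with index $t$ has mean one, and all earlier factors are determined. Conditioning successively from the last factor to the first gives $\langle B\rangle=1$.

To evaluate $\langle A\rangle$, follow the law of the current state weighted by the factors of $A$ accumulated so far. This measure starts as $\mu_0/Z_0$. Step $j$ multiplies it by $e^{-w_j}$, which turns $\mu_{j-1}/Z_0$ into $\mu_j/Z_0$. A slice ending at an interior time preserves $\mu_j$, because detailed balance gives

$$\int_{x'}\mu_j(dx')K_j(x',dx)\frac{\sigma_t(y(x'),y(x))}{u_t(x)}=\mu_j(dx)\int K_j(x,dx')\frac{\sigma_t(y(x'),y(x))}{u_t(x)}=\mu_j(dx).$$

The last slice of the pause carries no factor and also preserves $\mu_j$. Hence, for every measurable $g\ge0$,

$$\langle A\,g(X_{nm})\rangle=\frac1{Z_0}\int g\,d\mu_n. \tag{4}$$

In particular, $\langle A\rangle=e^{-\Delta F}$.

The weighted arithmetic-geometric mean inequality gives

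$$\left(\frac up\right)^p\left(\frac{1-u}{1-p}\right)^{1-p}\le u+(1-u)=1.$$

The unknown functions $u_t$ can therefore be eliminated:

$$e^{-pW_p}=A^pB^{1-p}\prod_t\left(\frac{u_t(X_t)}p\right)^p\left(\frac{1-u_t(X_t)}{1-p}\right)^{1-p}\le A^pB^{1-p}. \tag{5}$$

By Hölder's inequality, $\langle A^pB^{1-p}\rangle\le\langle A\rangle^p\langle B\rangle^{1-p}=e^{-p\Delta F}$. ∎

Given $N$ pulls with corrected works $W_p^{(1)},\dots,W_p^{(N)}$, define

$$\mathcal U_N:=\frac1N\sum_{i=1}^N W_p^{(i)}+\frac{\ln(1/\delta)}{pN}. \tag{6}$$

We measure the accuracy of this bound by its *mean excess* $\mathcal E_N:=\langle(\mathcal U_N-\Delta F)_+\rangle$.

**Corollary 1.** Let Assumption 1 hold and fix $p$. Let the classifiers be fixed in advance or computed from independent pilot pulls. Then, with probability at least $1-\delta$, the inequality $\Delta F\le\mathcal U_N$ holds simultaneously for all $N$. Moreover,

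$$\mathcal E_N\le\langle W_p\rangle-\Delta F+\frac{\Lambda}{pN}. \tag{7}$$

*Proof.* Condition on the pilot pulls. By Theorem 1, the product $\prod_{i\le N}e^{-p(W_p^{(i)}-\Delta F)}$ is a nonnegative supermartingale starting at one. Ville's inequality [20] states that such a process ever reaches $1/\delta$ with probability at most $\delta$. This proves the first claim.

Markov's inequality for the same product gives $P(\mathcal U_N\le\Delta F-a)\le\delta e^{-pNa}$ for $a\ge0$. Integration over $a$ yields $\langle(\Delta F-\mathcal U_N)_+\rangle\le\delta/(pN)$. Adding $\langle\mathcal U_N\rangle-\Delta F$ proves Eq. (7). ∎

The classifiers may come from a kinetic model or a neural network. A wrong model can make the bound loose, but it does not affect the confidence level.

### B. Accuracy without relaxation

Let $P_t$ and $Q_t$ be the laws of the forward and backward pairs at an interior time $t$. Define

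$$W_{\rm hid}:=\langle W\rangle-\Delta F-\sum_tD(P_t\|Q_t),\qquad V:=\sum_t\chi^2(P_t\|Q_t).$$

Thus $W_{\rm hid}$ is the part of the dissipated work that pairs of readings do not reveal. The statistical error will be

$$\Psi_N:=\frac{\theta V}{2}+\frac{\Lambda}{pN}.$$

Since $1/p=1+1/\theta$, the choice $\theta=\sqrt{2\Lambda/(NV)}$ for $V>0$ gives

$$\Psi_N=\sqrt{\frac{2V\Lambda}{N}}+\frac\Lambda N. \tag{8}$$

This resembles the Bernstein term in [2]. Here, however, the variance is a sum of contributions from individual slices, and no range appears.

**Lemma 1.** Let $g\ge0$ have mean one under a probability measure $Q$, and put $v:=1-p+pg$. Then

$$\frac1p\int v\ln v\,dQ\le\frac\theta2\int(g-1)^2\,dQ.$$

*Proof.* On $[1-p,\infty)$ the second derivative of $v\ln v$ is at most $1/(1-p)$. Hence $v\ln v\le(v-1)+(v-1)^2/[2(1-p)]$. Substitute $v-1=p(g-1)$ and integrate. ∎

**Theorem 2.** Let Assumption 1 hold, with $\langle|W|\rangle<\infty$ and $V<\infty$.

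(a) For the classifiers $\sigma_t^*=pg_t/(1-p+pg_t)$, where $g_t=dP_t/dQ_t$,

$$\mathcal E_N\le W_{\rm hid}+\Psi_N.$$

(b) Suppose the reading takes $d$ values, for example after binning. Estimate $P_t$ and $Q_t$ from $N$ pilot pulls, giving a pair that was seen $k$ times the probability $(k+1)/(N+d^2)$. If these estimates $\hat P_t,\hat Q_t$ are used in $\sigma_t^*$, the same bound holds with $\Lambda$ replaced by $\Lambda+nmd^2$.

*Proof.* (a) Put $v_t=1-p+pg_t$. Then $\sigma_t^*/p=g_t/v_t$ and $(1-\sigma_t^*)/(1-p)=1/v_t$. The mean of the bracket in Eq. (3) is

$$\int\ln\frac{g_t}{v_t}\,dP_t-\frac1\theta\int\ln v_t\,dQ_t=D(P_t\|Q_t)-\frac1p\int v_t\ln v_t\,dQ_t.$$

Lemma 1 gives $\langle W_p\rangle-\Delta F\le W_{\rm hid}+\theta V/2$. Now apply Eq. (7).

(b) Draw the label "forward" with probability $p$ and "backward" otherwise, and then draw a pair from $P_t$ or $Q_t$ accordingly. The conditional probability of "forward" given the pair is $\sigma_t^*$. Replacing $\sigma_t^*$ with its estimate lowers the mean of the bracket by $1/p$ times the conditional relative entropy of the label. By the chain rule, that conditional relative entropy is at most the relative entropy of the joint laws,

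$$pD(P_t\|\hat P_t)+(1-p)D(Q_t\|\hat Q_t).$$

A binomial count $k$ with parameters $N$ and $\alpha>0$ satisfies $\langle1/(k+1)\rangle\le1/[(N+1)\alpha]$. By Jensen's inequality, each of the two divergences therefore has mean at most $\ln[(N+d^2)/(N+1)]\le d^2/N$. Summing over fewer than $nm$ interior times adds at most $nmd^2/(pN)$ to the bound in (a). ∎

*Remark.* Suppose the state space is finite and fully observed, and let $\rho_t$ be the law of $X_t$. Detailed balance gives $D(P_t\|Q_t)=D(\rho_{t-1}\|\pi_j)-D(\rho_t\|\pi_j)$, which is the entropy produced in slice $t$. In this case $W_{\rm hid}$ consists only of the final lag $D(\rho_{nm}\|\pi_n)$ and the entropy produced in the last slice of each pause. This holds however strong the hysteresis is.

### C. Via the step energies

Suppose now that each $w_j$ can be evaluated from the reading. This is the case for a bead in a calibrated trap, because the unknown molecular energy cancels in $H_j-H_{j-1}$. The optical tweezers experiment in [2] obtains the work in this way.

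Take $m=2$, and let

$$a_j:=w_j(X_{2j-2}),\qquad b_j:=w_j(X_{2j}).$$

Thus $a_j$ is the work of step $j$, and $b_j$ is the same energy difference evaluated after the pause. For constants $c_j$, we use the Fermi function of Bennett's method [6] as the classifier:

$$\sigma_{2j-1}(y,y')=\frac{pe^{w_j(y)-c_j}}{1-p+pe^{w_j(y)-c_j}}.$$

With $\ell(z):=\ln(1-p+pe^z)$, Eq. (3) becomes

$$W_p=\sum_{j=1}^n\left[c_j+\ell(a_j-c_j)+\frac{1-p}{p}\,\ell(b_j-c_j)\right]. \tag{9}$$

No reading is needed in the middle of a pause. At $p=1$, Eq. (9) reduces to $W$, and Eq. (2) then holds with equality by Eq. (1).

We choose $c_j$ by applying the Jarzynski estimator to step $j$ in $M\ge3$ pilot pulls:

$$c_j:=-\ln\left[\frac1M\sum_{i=1}^Me^{-a_j^{(i)}}\right]. \tag{10}$$

The next lemma controls the cost of this choice.

**Lemma 2.** Let $R_1,\dots,R_M$ be i.i.d. copies of a positive random variable $R$ with mean one, and let $\bar R$ be their average. For $M\ge3$,

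$$\langle-\ln\bar R\rangle\le\frac{\operatorname{Var}(R)\,\langle1/R\rangle^2}{M-2}.$$

*Proof.* Assume the right side is finite. Let $R_1'$ be a further independent copy, and let $\bar R'$ be the average with $R_1'$ in place of $R_1$. Since $\langle R_1/\bar R\rangle=1$, exchanging $R_1$ and $R_1'$ gives

$$\langle-\ln\bar R\rangle\le\left\langle\frac1{\bar R}\right\rangle-1=\left\langle\frac{R_1'-R_1}{\bar R}\right\rangle=\frac1{2M}\left\langle\frac{(R_1'-R_1)^2}{\bar R\bar R'}\right\rangle\le M\operatorname{Var}(R)\langle S^{-2}\rangle,$$

where $S=R_2+\dots+R_M$. Split $S$ into independent sums $S_1,S_2$ with $m_1=\lfloor(M-1)/2\rfloor$ and $m_2=\lceil(M-1)/2\rceil$ terms. Then $S^2\ge4S_1S_2$, and convexity gives $\langle1/S_i\rangle\le\langle1/R\rangle/m_i$. The claim follows from $4m_1m_2\ge M(M-2)$. ∎

We call the experiment *relaxed* if $K_j(x,\cdot)=\pi_j$ for all $j$ and $x$. The distance from this limit is measured by

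$$\eta:=\max_j\int\pi_{j-1}(dx)\,\big\|K_j^2(x,\cdot)-\pi_j\big\|_{\rm TV}.$$

From here on, $V$ takes its value in the relaxed experiment. With $\chi_j:=\chi^2(\pi_{j-1}\|\pi_j)$, we write

$$V=\sum_j\chi_j,\qquad V':=\sum_j(1+\chi_j)^2\,\chi^2(\pi_j\|\pi_{j-1}).$$

**Theorem 3.** Let Assumption 1 hold, and compute $\mathcal U_N$ from Eqs. (6), (9), and (10).

(a) Whether or not the system relaxes, $P(\Delta F\le\mathcal U_N)\ge1-\delta$.

(b) In the relaxed experiment,

$$\mathcal E_N\le\Psi_N+\frac{V'}{M-2}. \tag{11}$$

(c) In general, for every $\varepsilon>0$,

$$P(\mathcal U_N>\Delta F+\varepsilon)\le\frac1\varepsilon\left(\Psi_N+\frac{V'}{M-2}\right)+(M+N)n\eta.$$

(d) Let $W_d$ be the mean dissipated work of the relaxed experiment. If each $w_j$ takes values in an interval of length $r$, then $V\le2e^rW_d$ and $V'\le2e^{4r}W_d$.

*Proof.* Part (a) is Corollary 1.

(b) Fix $j$, and let $g:=e^{w_j-\Delta_j}=d\pi_{j-1}/d\pi_j$. Put $v:=1-p+pg$ and $\nu:=p\pi_{j-1}+(1-p)\pi_j=v\pi_j$. Given $c_j=c$, the mean of term $j$ in Eq. (9) is

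$$G(c)=c+\frac1p\int\ell(w_j-c)\,d\nu.$$

Lemma 1 gives $G(\Delta_j)\le\Delta_j+\theta\chi_j/2$. For any real $h$, Jensen's inequality gives

$$\begin{aligned}G(\Delta_j+h)-G(\Delta_j)&=h+\frac1p\int\ln\frac{1-p+pe^{-h}g}{v}\,d\nu\\&\le h+\frac1p\ln(1-p+pe^{-h})\le h+e^{-h}-1.\end{aligned}$$

For $h=c_j-\Delta_j$, the quantity $e^{-h}$ is an average of $M$ copies of $R=1/g$ drawn under $\pi_{j-1}$. Here $\langle R\rangle=1$, $\operatorname{Var}(R)=\chi^2(\pi_j\|\pi_{j-1})$, and $\langle1/R\rangle=1+\chi_j$. Apply Lemma 2 and sum over $j$ to obtain

$$\langle W_p\rangle-\Delta F\le\frac{\theta V}2+\frac{V'}{M-2}.$$

Equation (7) then proves (b).

(c) The bound depends only on the states $X_0,X_2,\dots,X_{2n}$ of each pull. Replace the kernels $K_j^2$ with $\pi_j$ one at a time, in increasing order of $j$. When pause $j$ is replaced, the state entering it has law $\pi_{j-1}$, so the law of these states changes by at most $\eta$ in total variation. Over all pauses and pulls, the change is at most $(M+N)n\eta$. Now apply Markov's inequality to (b).

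(d) We have $W_d=\sum_jD(\pi_{j-1}\|\pi_j)$ and $e^{-r}\le g\le e^r$. On this interval $g\ln g-g+1\ge e^{-r}(g-1)^2/2$, so $\chi_j\le2e^rD(\pi_{j-1}\|\pi_j)$. Also $1+\chi_j=\int g^2d\pi_j\le e^r$, and $\chi^2(\pi_j\|\pi_{j-1})=\int(g-1)^2g^{-1}d\pi_j\le e^r\chi_j$. Summing over $j$ gives both claims. ∎

For fixed $r$, $\delta$, and $\varepsilon$, a relaxed experiment with $p$ chosen as in Eq. (8) thus reaches mean excess $\varepsilon$ after $O(1+W_d)$ pulls. Only the range of a single step enters exponentially.

*Note.* The best $p$ depends on $V$, but $V$ need not be known. One may compute the bound for $\theta=2^{-k}$ at level $\delta/[k(k+1)]$, for $k=1,2,\dots$, and report the infimum. A union bound preserves the confidence level, and Eq. (11) holds for every $k$ with the corresponding $\Lambda$.

### D. Two-sided bounds

Without further information, such as the range used in [2], forward pulls cannot give a useful lower bound. An isolated state with initial probability $\alpha$ and work $-w$ changes the law of the data by at most $N\alpha$. Yet it forces $\Delta F\le\ln(1/\alpha)-w$, where $w$ is arbitrary. This is the obstruction identified by Bahadur and Savage [21].

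We therefore also run the steps in the opposite order, with pauses at $H_{n-1},\dots,H_0$ satisfying Assumption 1(b,c). Let $\mathcal L_N$ be the negative of the bound (6) computed from these pulls.

**Corollary 2.** Let the forward pulls satisfy Assumption 1.

(a) If the reverse pulls are independent and start from $\pi_n$, then $\mathcal L_N\le\Delta F\le\mathcal U_N$ with probability at least $1-2\delta$.

(b) Suppose instead that each reverse pull starts where a forward pull ends. Let $\varphi$ be the density of $X_{nm}$ with respect to $\mu_n$, and put $f:=\ln[Z_0\varphi(X_{nm})]$. With probability at least $1-2\delta$, the average of $f$ over $N$ independent round trips lies in $[\mathcal L_N,\mathcal U_N]$.

*Proof.* Part (a) is Corollary 1 applied in each direction.

For (b), Eq. (4) gives $\langle Ae^f\rangle=1$. Equation (5) and Hölder's inequality then give $\langle e^{-p(W_p-f)}\rangle\le1$. Mark quantities on the return leg with a prime. The initial law of that leg, weighted by $e^{-f}$, is at most $\mu_n/Z_0$. The argument for Eq. (4) carries it to a measure that is at most $\mu_0/Z_0$. Thus $\langle A'e^{-f}\rangle\le1$, and so $\langle e^{-p(W_p'+f)}\rangle\le1$. Apply Markov's inequality to the product over trips for each leg, and take a union bound. ∎

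The variable $f$ is the stochastic free energy change, as in [22]. Its mean, $\Delta F+D(\rho_{nm}\|\pi_n)$, is the change in nonequilibrium free energy, for which Sivak and Crooks [23] gave an approximate measurement near equilibrium. Part (b) identifies what the interval measures when the final equilibrium is never reached.

## IV. MODEL SYSTEM AND LOWER BOUNDS

### A. The trapped bead

Consider an overdamped bead in a harmonic trap centered at $\lambda$:

$$H(q,\lambda)=\tfrac12(q-\lambda)^2,\qquad dq=-(q-\lambda)\,dt+\sqrt2\,d\xi,$$

where $\xi$ is a standard Brownian motion. The trap visits $\lambda_j=j\kappa$, with $\kappa>0$. Then $\pi_j$ is normal with mean $j\kappa$ and unit variance, and $\Delta F=0$. In the relaxed experiment,

$$W_d=\frac{n\kappa^2}2,\qquad V=n(e^{\kappa^2}-1),\qquad V'=e^{2\kappa^2}V.$$

After a pause of duration $s$ starting from $q$, the position is normal with mean $j\kappa+(q-j\kappa)e^{-s}$ and variance $1-e^{-2s}$. Its relative entropy with respect to $\pi_j$, averaged over $q\sim\pi_{j-1}$, is $[\kappa^2e^{-2s}-\ln(1-e^{-2s})]/2$. Pinsker's inequality therefore gives

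$$\eta\le e^{-s}\qquad\text{for }\kappa\le1,\ s\ge1. \tag{12}$$

### B. Comparison with methods that assume equilibrium

A method that is told the experiment is relaxed cannot do much better with the same readings. The proof is a standard two-point argument.

**Theorem 4.** Let $\delta<1/2$. Let $\mathcal U$ be computed from the $n+1$ positions $X_0,X_2,\dots,X_{2n}$ in each of $N$ relaxed forward pulls. Suppose $\mathcal U$ has confidence level $1-\delta$ for all energies $H(q,\lambda)+hq$ with $h\ge0$. Then, at $h=0$,

$$\langle(\mathcal U-\Delta F)_+\rangle\ge z_\delta\sqrt{\frac{2W_d}{N}\,\frac n{n+1}},$$

where $z_\delta:=\Phi^{-1}(1-\delta)$ and $\Phi$ is the standard normal distribution function.

*Proof.* The added term shifts every position by $-h$ and makes the free energy difference $hn\kappa$. Hence $P_h(\mathcal U\ge hn\kappa)\ge1-\delta$. The Neyman–Pearson lemma for $N(n+1)$ independent normal variables gives

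$$P_0(\mathcal U\ge hn\kappa)\ge\Phi\big(z_\delta-h\sqrt{N(n+1)}\big).$$

Integrate over $hn\kappa\in(0,\infty)$, and use $\int_0^\infty\Phi(z-x)\,dx\ge z$. ∎

Choose $p$ as in Eq. (8), and let $N\to\infty$ with $\sqrt N\ll M\ll N$. The ratio of our upper bound (11) to this lower bound tends to

$$\left[\frac{2\Lambda}{z_\delta^2}\cdot\frac{n+1}{n}\cdot\frac{e^{\kappa^2}-1}{\kappa^2}\right]^{1/2}.$$

This ratio tends to one as $\delta\to0$, $n\to\infty$, and $\kappa\to0$. In that limit, remaining valid without equilibration costs nothing to leading order.

### C. Comparison with methods based on work relations

**Lemma 3.** Suppose the dynamics never moves between a set of states $S$ and its complement. Let $S$ have probability at most $\gamma$ in the initial equilibrium and at least $1-\gamma$ in the final equilibrium, where $0<11N\gamma\le1$. Let $\mathcal U$ be computed from $N$ forward and $N$ reverse pulls, all independent and started in equilibrium. If $\mathcal U$ has confidence level $1-\delta$ whenever a constant is added to the energy on $S$, then

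$$P\big(\mathcal U\ge\Delta F-\ln(11N\gamma)\big)\ge\tfrac34-\delta.$$

*Proof.* Multiply the Boltzmann weights on $S$ by $\zeta:=8N\gamma<1$, leaving the dynamics unchanged. In total variation, the initial equilibrium changes by at most $\gamma$ and the final equilibrium by at most $\gamma/\zeta$. The law of all the data therefore changes by at most $N\gamma+1/8\le1/4$. The free energy difference increases by at least

$$\ln\frac{1-\gamma}{\gamma+\zeta}\ge\ln\frac{7/8}{9N\gamma}\ge-\ln(11N\gamma).$$

In the modified system, $\mathcal U$ is at least this new difference with probability at least $1-\delta$. The same event has probability at least $3/4-\delta$ in the original system. ∎

**Theorem 5.** Let $\mathcal U$ be computed from $N$ forward and $N$ reverse pulls on the bead, all independent and started in equilibrium. Consider either of the following cases.

(a) The trap moves a nonzero distance under any deterministic protocol, with mean dissipated work $W_d>0$. The bound uses only total works, and has confidence level $1-\delta$ for all systems with detailed balance in the same trap. Set $E:=W_d/4$.

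(b) The experiment is relaxed and stepwise. The bound uses the positions at the start of each pull and at the end of every pause. It has confidence level $1-\delta$ for all systems in the same trap whose kernel over each *whole* pause obeys detailed balance. Set $E:=nW_d/[4(n+2)]$.

In both cases, if $11N\le e^E$, then

$$P\big(\mathcal U-\Delta F\ge E-\ln(11N)\big)\ge\tfrac34-\delta.$$

*Proof.* (a) The work is an affine functional of a Gaussian process. By Eq. (1) and the Crooks relation [5], it is normal with mean $W_d$ and variance $2W_d$ in both directions.

Now consider a motionless bead, which satisfies detailed balance trivially. Its forward work $W(q)$ is a nonconstant affine function of its position. Add a quadratic molecular energy chosen so that $W(q)$ has this same normal law in the initial equilibrium. The resulting system has $\Delta F=0$. In its final equilibrium, $W(q)$ is normal with mean $-W_d$ and variance $2W_d$. It therefore reproduces the total works in both directions. Apply Lemma 3 with $S=\{q:W(q)\le0\}$. The Gaussian tail bound gives $\gamma=e^{-W_d/4}$.

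(b) Introduce hidden coordinates $z_0,\dots,z_n$ and the energies

$$H_j=\tfrac12(q-j\kappa)^2+\tfrac12\sum_{i=0}^n(z_i-i\kappa)^2.$$

Let the pause at $H_j$ exchange $q$ and $z_j$. This map is an involution that preserves energy and volume, so it obeys detailed balance. In both directions, the recorded positions are independent with laws $\pi_j$, exactly as for the relaxed bead, and $\Delta F=0$.

The sum $q+\sum_iz_i$ is conserved. In both end equilibria it is normal with variance $n+2$, and the two means differ by $n\kappa$. Let $S$ be the set on which the sum exceeds the midpoint of these means. Adding a constant energy on $S$ preserves detailed balance, so Lemma 3 applies with $\gamma=\exp\{-n^2\kappa^2/[8(n+2)]\}=e^{-E}$. ∎

The argument for (a) applies to any work distribution, with $\gamma=\langle e^{-(W-\Delta F)/2}\rangle$ by Markov's inequality. It leaves the range of work unchanged, so knowledge of that range does not remove the obstruction.

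The systems in (b) satisfy the Jarzynski and Crooks relations and supply the same readings as Eq. (9). Those relations alone therefore cannot yield Theorem 3. The additional property we use is that a pause splits into identical reversible slices.

As an illustration, take the relaxed experiment with $n=1600$, $\kappa=1/2$, and $\delta=0.05$, so that $W_d=200\,k_BT$. With $M=N=4000$ and $p$ as in Eq. (8), our mean excess is below $1.03\,k_BT$. With 8000 pulls in each direction, every bound covered by Theorem 5(a) exceeds $\Delta F$ by more than $38\,k_BT$ with probability at least $0.7$.

The separation persists if the competing method may choose its own protocol of equal duration.

**Corollary 3.** Fix $\varepsilon>0$ and $\delta<1/4$. Move the trap a distance $n\ge2$ in time $\tau=3n\ln n$. With unit steps and equal pauses, $O(n)$ forward pulls suffice to give $\mathcal U_N\le\Delta F+\varepsilon$ with probability at least $0.9-O(1/n)$. Under any deterministic protocol of that duration, a bound covered by Theorem 5(a) needs

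$$N\ge\frac1{11}\exp\left(\frac{n}{20\ln n}-\varepsilon\right)$$

to reach this accuracy with probability $1/2$.

*Proof.* By Eqs. (8) and (11), we can make the relaxed mean excess at most $\varepsilon/10$ with $M,N=O(n)$. Equation (12) gives $\eta\le n^{-3}$, and Theorem 3(c) proves the first claim.

For the second claim we use the minimal-work bound of Schmiedl and Seifert [24]. The mean position $\bar q$ satisfies $\dot{\bar q}=\lambda-\bar q$ and $\bar q(0)=0$, so

$$W_d=\int_0^\tau\dot{\bar q}^{\,2}dt+\frac{[n-\bar q(\tau)]^2}{2}\ge\frac{\bar q(\tau)^2}{\tau}+\frac{[n-\bar q(\tau)]^2}{2}\ge\frac{n^2}{\tau+2}\ge\frac n{5\ln n}.$$

If $N$ were smaller than claimed, Theorem 5(a) would give $\mathcal U>\Delta F+\varepsilon$ with probability at least $3/4-\delta>1/2$. ∎

## V. DISCUSSION

Under Assumption 1, stepwise pulling separates the validity of a confidence bound from its accuracy. Validity follows from detailed balance and initial equilibrium. Relaxation determines only how tight the bound is. When both end equilibria can be prepared, a narrow interval $[\mathcal L_N,\mathcal U_N]$ can be reported without any test of equilibration at the intermediate steps.

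The results have three limitations. First, inertial and general Hamiltonian dynamics are not covered, and Theorem 5(b) shows that some hypothesis beyond the usual work relations is necessary. Second, dissipation that leaves no trace in the readings remains in the bound as $W_{\rm hid}$. When it is large, one can report the smaller of $\mathcal U_N$ and the upper bound of [2], each at level $\delta/2$, provided the range of work is known. Third, the gain in Corollary 3 is at a fixed duration per pull, as imposed by drift or by the lifetime of a tether. We do not claim an advantage over pulls that can be made arbitrarily slow.

The numbers in Sec. IV are evaluations of proved bounds, and the method has not yet been tested on experimental data. It remains open whether a useful analog of Theorem 1 holds for underdamped dynamics when only the friction is known.
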